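# Understanding the Learning Power of Federated Optimization: the Trade-off between Stability and Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) trains a shared model by alternating local gradient steps with aggregation on a server. Existing analyses suggest that more local steps, or server momentum, lower the best excess risk along training at some cost in stability. These analyses compare upper bounds, so they leave open whether a local step achieves anything that more rounds or a better server could not. This paper answers that question for training that is stabilized by Gaussian noise, with no restriction on the architecture, the server optimizer, or the reuse of data. We characterize what $K$ local steps can learn, up to quasi-polynomial overhead, by a class of statistical queries. We then show that the resulting hierarchy is strict, even for identically distributed clients. For every $K$ there is a problem that plain FedAvg solves in one round with $K+1$ local steps, while every stable method with $K$ local steps and polynomial resources stays at chance level throughout training. We determine, up to a logarithmic factor, how much stability must be given up to replace the missing step. As a by-product, DP-SGD cannot learn parities with polynomial resources on any architecture, although parities are privately learnable.

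## 1. Introduction

Local steps distinguish FedAvg (McMahan et al. 2017) from distributed SGD. They were introduced to save communication, and most of the theory treats them as an imperfect substitute for additional rounds (Woodworth et al. 2020; Karimireddy et al. 2020). Zeng et al. (2024) propose a different view. They compare algorithms by the *minimum excess risk* along the trajectory, which they bound by a stability term plus an optimization term. Their bounds suggest that local steps and server momentum play the same role: both sacrifice stability, speed up optimization, and lower the minimum.

Upper bounds cannot show that this exchange is necessary, or that the two mechanisms are interchangeable. That requires a lower bound covering every model and every server. Without a stability requirement there is little to prove, because SGD on a suitable architecture can copy examples into the weights and then run any efficient learner (Abbe and Sandon 2020).

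The standard way to certify stability for arbitrary non-convex losses is to add Gaussian noise to the aggregate (Abadi et al. 2016; McMahan et al. 2018; Mou et al. 2018). With $N$ clients, this noise has order $1/N$ in each direction, far below the sampling error $1/\sqrt N$. The server therefore sees the fluctuations of the actual sample, and it can return to that sample adaptively. To our knowledge, existing reductions from gradient training to statistical queries do not reach this regime.

**Contributions.** We show that stable training with $K$ local steps can be simulated by *product queries*, which are expectations of short products of functions of $K$ examples (Theorem 1). Conversely, $K$ local steps suffice to answer such queries (Theorem 2 and Corollary 1). We then separate every level of this hierarchy from the next (Theorem 3). For each fixed $K$, on one family of problems with a $d$-bit target and with resources polynomial in $d$, the outcome is as follows.

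| Local steps | Server | Stability budget | Minimum excess risk |
|---|---|---|---|
| $K$ | arbitrary | $o(d/\log d)$ | at least $0.49$ |
| $K+1$ | plain averaging, one round | $1/\mathrm{poly}(d)$ | $0$ |
| $1$ | suitably designed | $64d$ | $0$ |

The case of one local step is also of interest outside FL. It shows that DP-SGD, run for any number of epochs within its privacy budget, is a statistical query algorithm up to quasi-polynomial overhead (Corollary 2). Appendix A reviews related works and credits the techniques that we borrow.

## 2. Problem Formulation

An example $z\in\mathcal Z=\{\pm1\}^{\nu}$ encodes an input and a label $y\in\{\pm1\}$. There are $N$ clients, whose datasets $S_1,\dots,S_N\in\mathcal Z^m$ are drawn independently from a law $\mathcal P$. This covers heterogeneous populations, in which each client first draws its own distribution. The clients are *homogeneous* if $\mathcal P=P^m$ for a single distribution $P$.

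> **Algorithm 1: Federated optimization with noisy aggregation**
>
> For rounds $t=1,\dots,T$:
> 1. The server chooses a model $w^t\in\mathbb R^p$, a loss $\ell_t$ with $\|\nabla\ell_t\|\le G$, a local learning rate $\eta_l$, and a rule for drawing mini-batch indices. It also chooses participation probabilities $q_{t,i}$ and a noise level $\sigma_t>0$.
> 2. Client $i$ participates independently with probability $q_{t,i}$. If it does, it runs $K$ SGD steps with batch size $b$ from $w^t$, reaches $w_i^{t,K}$, and forms $u_{t,i}=(w^t-w_i^{t,K})/(\eta_lKG)$.
> 3. The server receives $Y_t=\sum_{i\text{ participating}}u_{t,i}+\sigma_tg_t$, where $g_t\sim\mathcal N(0,I_p)$.
> 4. The server forms a classifier $f_t$.

All choices of the server are arbitrary measurable functions of its random seed and the aggregates received so far. This includes momentum, adaptive optimizers and learning rate schedules. The seed together with $Y_1,\dots,Y_T$ is the *transcript*. Clients keep no state between rounds, and their mini-batch indices are independent of the data. Per-example clipping may replace the bound on $\nabla\ell_t$.

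*Plain FedAvg* uses one loss, full participation, and the update $w^{t+1}=w^t-\eta_lKG\,Y_t/N$.

We measure resources by the *size* $n$, an integer such that $n\ge\max\{N,\,2pT,\,pT/\sigma_t\}$ always holds. The *arity* of the algorithm is
$$r=(K-1)b+1 .$$
Thus $r=K$ when $b=1$, and $r=1$ for one local step with any batch size.

**Stability.** The algorithm has *stability budget* $B$ if, for every client $i$ and every transcript,
$$\sum_{t=1}^T\log\Big(1+q_{t,i}^2\big(e^{4/\sigma_t^2}-1\big)\Big)\le B. \tag{1}$$
Under full participation the left side equals $4\sum_t\sigma_t^{-2}$. In that case $B$ bounds the order-two Rényi divergence between the trajectories on two datasets that differ in one client. When all $\sigma_t\ge1$, the left side is at most $54\sum_tq_{t,i}^2/\sigma_t^2$. DP-SGD calibrated to a constant privacy level by the accountant of Abadi et al. (2016) therefore has $B=O(1)$.

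**Excess risk.** Let $F(f)$ be the classification error of $f$ on a random example of a new client. Following Zeng et al. (2024), we credit an algorithm with its best iterate, here measured against the Bayes risk:
$$\mathcal E_{\min}=\min_{t\le T}F(f_t)-\inf_fF(f).$$
A lower bound on $\mathcal E_{\min}$ applies to every early stopping rule.

## 3. Understanding the Exchange between Stability and Local Steps

The analysis has three steps: (i) reducing stable training to queries; (ii) answering those queries with local steps; (iii) constructing problems that separate consecutive numbers of local steps.

### 3.1 Establishing the Query Model

**Definition 1 (Product queries).** An *$(r,D)$-product* is a function $\prod_{a=1}^Dh_a(S)$ on $\mathcal Z^m$, where each $h_a$ takes values in $[-1,1]$ and depends on at most $r$ of the examples. An *$(r,D)$-query* is a convex combination $\varphi$ of such products. An oracle with tolerance $\tau$ answers it with any number within $\tau$ of $\mathbb E_{\mathcal P}\varphi$.

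For homogeneous clients and $D=1$, this is the model of $r$-wise statistical queries (Blum, Kalai, and Wasserman 2003). If also $r=1$, it is the model of Kearns (1998). Products appear because the server observes more than the mean update. It also sees correlations between coordinates and between rounds, and these may involve overlapping sets of examples.

### 3.2 Simulation and Emulation Analysis

**Theorem 1 (Stable training reduces to queries).** *Consider any instance of Algorithm 1 with arity $r$, budget $B$ and size $n$. For $\delta\in(0,1/2)$, put*
$$D=\big\lceil B+\log_2(2n/\delta)\big\rceil,\qquad \tau=\frac{\delta}{6n^{D+1}}. \tag{2}$$
*There is a randomized procedure that sees no examples and makes $(m\nu)^{O(1)}(n/\delta)^{O(D)}$ many $(r,D)$-queries with tolerance $\tau/4$. For every $\mathcal P$, its output is within total variation distance $3\delta$ of the transcript of the algorithm.*

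**Sketch of proof.** We replace real clients by synthetic ones, one at a time. The likelihood ratio contributed by one client is an entire function of all its messages. Multiplying the messages by a complex scalar preserves the martingale structure of this ratio. The budget then controls its Taylor coefficients, however adaptively the messages were chosen. Hence only moments of degree at most $D$ matter, and these moments are product queries. Multiplicative weights finds a synthetic population that matches them. Appendix B gives the details.

**Remark (Sample fluctuations and reuse).** The proof never replaces the aggregate by its expectation. The synthetic clients reproduce its fluctuations, which may be much larger than the added noise. The same clients may participate in every round.

The converse holds with the small local learning rates used in convergence and stability analyses.

**Theorem 2 (Local steps compute queries).** *Let $h:\mathcal Z^K\to[-1,1]^k$ be arbitrary, and put $p=1+(K-1)\nu+k$. There is a nonnegative, $2$-Lipschitz, $L$-smooth loss on $\mathbb R^p$, with $L=1/(8K)$, that has the following property. Run SGD from zero with $\eta_l=1=1/(8KL)$ on any $z_1,\dots,z_K$. The last $k$ coordinates of the result equal $\alpha^3h(z_1,\dots,z_K)$, where $\alpha=\Theta(1/(Kp^2))$.*

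Below, quasi-polynomial means $\exp((\log d)^{O(1)})$ in a problem parameter $d$.

**Corollary 1 (The learning power of $K$ local steps).** *Let $b=1$, and let $m,\nu,K$ be at most quasi-polynomial. For any family of laws $\mathcal P$ and any $\varepsilon$, the following are equivalent, up to an arbitrarily small constant change in the success probability.*

1. *Some instance of Algorithm 1 with $K$ local steps, polylogarithmic budget and quasi-polynomial size attains $\mathcal E_{\min}\le\varepsilon$.*
2. *Quasi-polynomially many $(K,\mathrm{polylog}\,d)$-queries with inverse quasi-polynomial tolerance suffice to output a quasi-polynomial list of classifiers, one of which has excess risk at most $\varepsilon$.*

**Corollary 2 (One local step and DP-SGD).** *Let the clients be homogeneous, let $K=1$, and let $b$ be arbitrary. Then Theorem 1 holds with ordinary statistical queries to $P$, tolerance $(n/\delta)^{-O(D)}$ and distance $4\delta$.*

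*Moreover, suppose that $(B+\log_2n)\log_2n\le d/160$. Then for some parity function of $d$ uniform bits, $\mathcal E_{\min}\ge0.49$ with probability at least $0.9$.*

DP-SGD is the case $m=K=1$. With $B=O(1)$, it needs size $2^{\Omega(\sqrt d)}$ to learn parities. By contrast, Kasiviswanathan et al. (2011) learn parities privately in polynomial time.

### 3.3 A Strict Hierarchy for the Minimum Excess Risk

**Theorem 3 (Every local step adds power).** *Fix $K\ge1$. For all large $d$ there is a family of distributions $P$, with $\nu=\mathrm{poly}(d)$ and Bayes risk zero, such that the following holds for homogeneous clients with any dataset size $m\ge K+1$.*

**(a) Stable training with $K$ steps fails.** *Suppose that an instance of Algorithm 1 has arity at most $K$ and*
$$(B+\log_2n)\log_2n\le\frac{d}{160K}. \tag{3}$$
*Then for some $P$ in the family, $\mathcal E_{\min}\ge0.49$ with probability at least $0.9$.*

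**(b) One more step succeeds.** *There is a smooth loss with the following property. For every $B\in(0,1]$, one round of plain FedAvg with $K+1$ local steps, $b=1$, budget $B$ and $N=\mathrm{poly}(d)/\sqrt B$ attains $\mathcal E_{\min}=0$ with probability at least $0.9$, for every $P$ in the family.*

**(c) Giving up stability also succeeds.** *An instance of Algorithm 1 with one local step, polynomial size and budget $64d$ attains $\mathcal E_{\min}=0$ with probability at least $0.9$, for every $P$ in the family.*

**Sketch of proof.** The label is a hidden parity. Each input also carries a tag produced by one of $K+1$ hidden matrices. The matrices are drawn so that any $K+1$ tags of distinct types reveal the parity through a multilinear identity. A function of $K$ examples always misses one matrix. Repeated Cauchy–Schwarz then shows that no product of such functions detects the identity. Appendix D gives the details.

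**Server momentum cannot replace a local step.** Part (a) allows an arbitrary server, so no momentum coefficient, learning rate schedule or stopping time avoids it. Momentum may improve rates, but it only processes aggregates that the clients have already computed. A local step enlarges the set of statistics that can be aggregated.

**More rounds cannot replace it either.** With a constant budget, $K$ local steps need size $2^{\Omega(\sqrt d)}$. Local steps are therefore more than a way to save communication. No heterogeneity is needed for this effect.

**The cost in stability is determined up to a logarithm.** At polynomial size, parts (a) and (c) place the budget needed with $K$ steps between $\Omega(d/\log d)$ and $O(d)$. The upper end is enough for every client to disclose its labeled $d$-bit input. With one more step, an inverse polynomial budget suffices.

## 4. Discussions

**Comparing algorithms by their minimum excess risk.** Zeng et al. (2024) ask whether an optimizer can improve stability and optimization together. On the problems of Theorem 3, an additional local step does so. Among methods with $K$ steps, the conflict between the two is unavoidable. With $K+1$ steps it disappears, although the learning rate stays in the small-step regime of their analysis.

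**Guiding the design of private training.** Corollary 2 transfers to DP-SGD every statistical query lower bound that exceeds the quasi-polynomial overhead. On such problems, a new architecture or server optimizer cannot help. One can instead let several examples interact before the noise is added, and local steps do exactly that.

## 5. Conclusion

This paper characterizes the learning power of federated optimization that is stabilized by Gaussian noise. That power is governed by the number of examples that can interact within a local update. Every additional local step strictly increases it, and on the separating problems a missing step must be paid for with a nearly linear stability budget.

---

# Appendices

- Appendix A discusses related works and limitations.
- Appendix B proves Theorem 1 and the first claim of Corollary 2.
- Appendix C proves Theorem 2 and Corollary 1.
- Appendix D proves Theorem 3 and the second claim of Corollary 2.

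## A. Related Works & Limitations

### Related Works

**Stability and local steps.** Stability bounds for SGD were developed by Hardt, Recht, and Singer (2016) and Lei and Ying (2020), and for momentum by Lei, Wang, and Yuan (2026). The convergence literature identifies regimes in which local steps save rounds (Woodworth et al. 2020; Patel et al. 2026). Collins et al. (2022) and Bao, Crawshaw, and Liu (2024) show that local steps improve feature learning for particular models with heterogeneous clients. Cornacchia, Mikulincer, and Mossel (2026) obtain a related benefit from correlated examples. Theorem 3 uses independent examples, separates every pair of consecutive step counts, and excludes all models and servers.

**Gradient methods and statistical queries.** The closest work is by Abbe et al. (2021). They show that gradient training is as powerful as sample-based learning at fine precision, and is equivalent to statistical queries when the precision is coarser than the sampling error. Theorem 1 treats Gaussian noise that masks only a single client. Storing examples in the weights under the control of a clock, as in Theorem 2, comes from their work and from Abbe and Sandon (2020).

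Feldman and Ghazi (2017) separate $K$-wise from $(K+1)$-wise statistical queries. Their lower bound concerns $D=1$. It does not cover the overlapping products that data reuse creates, which is why we need a different construction.

**Private aggregation.** Blum et al. (2005) show that noisy sums can answer statistical queries, and Corollary 2 is a converse. Kasiviswanathan et al. (2011) prove an equivalence for local privacy, where each user adds its own noise. Cheu and Ullman (2021) use a hybrid argument over users to prove exponential lower bounds for pan-private and shuffle protocols that process each user once. We borrow the hybrid. The new ingredient is Lemma 2, which lets it handle repeated adaptive access to the same users.

**Other techniques.** Comparing Gaussian mixtures through their moments is standard (Wu and Yang 2020). Our use of multiplicative weights follows Hardt and Rothblum (2010) and Feldman (2017). The multilinear form in Appendix D is the generalized inner product of Babai, Nisan, and Szegedy (1992). Kumar, Meka, and Sahai (2019) used such multiparty lower bounds to hide secrets from bounded collusion.

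### Limitations

Theorem 1 counts queries, not running time. Its overhead is quasi-polynomial, and we do not know whether it can be made polynomial. The stability notion is the noise-based budget (1) for the whole trajectory. The lower bounds do not follow from $\ell_2$ stability of the final model alone, and they do not cover noiseless aggregation or stateful clients. The positive results use designed training losses and designed distributions. They determine what FedAvg can do, and they do not predict the behavior of a standard network on a particular dataset.

## B. From Stable Training to Product Queries

Let $\omega$ collect the mini-batch randomness of a client over all rounds. Once a transcript is fixed, the message that a client would send in round $t$ is a function $u_t(S,\omega)$. This function is determined by the seed and $Y_1,\dots,Y_{t-1}$, and $\|u_t\|\le1$. Write $U=(u_1,\dots,u_T)\in\mathbb R^{pT}$.

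Take $D$ and $\tau$ from (2). For a multi-index $\gamma$ with $|\gamma|\le D$, define the *moment query*
$$\varphi_\gamma(S)=\mathbb E_\omega\big[U(S,\omega)^\gamma\big].$$
A transcript has at most $(pT+1)^D\le n^D$ moment queries. It *separates* two laws $\mathcal P$ and $\mathcal Q$ if $|\mathbb E_{\mathcal P}\varphi_\gamma-\mathbb E_{\mathcal Q}\varphi_\gamma|>\tau$ for one of them.

### Step 1: Moments Are Product Queries

**Lemma 1.** *Every moment query is an $(r,D)$-query.*

**Proof.** Fix $\omega$. Then
$$u_t=\frac1{Kb}\sum_{k=0}^{K-1}\ \sum_{z\in\text{batch }k}\frac{\nabla\ell_t(w^{t,k};z)}{G}.$$
The iterate $w^{t,k}$ depends on at most $kb$ examples. So each coordinate of $u_t$ is an average of $[-1,1]$-valued functions of at most $r$ examples. Expand the monomial $U^\gamma$ and average over $\omega$. $\square$

### Step 2: Replacing Clients

**Lemma 2 (One client).** *Suppose that no transcript of the algorithm separates $\mathcal P$ and $\mathcal Q$. Fix a client, and let the other datasets be independent of it with arbitrary laws. Changing the law of this client from $\mathcal P$ to $\mathcal Q$ changes the law of the transcript by at most $\delta/n$ in total variation.*

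**Proof.** Condition on the seed and on all data and randomness of the other clients. Their total contribution in round $t$ is then a function $o_t$ of $Y_1,\dots,Y_{t-1}$. As a reference measure, take the experiment in which our client never contributes. Under it, the vectors $g_t=(Y_t-o_t)/\sigma_t$ are independent standard Gaussians. Unmarked expectations below refer to this measure.

Let $q_t$ be the participation probability of our client. If the client holds $(S,\omega)$, the transcript has density $\Phi(U(S,\omega))$ with respect to the reference measure, where
$$\Phi(U)=\prod_{t=1}^T\left[1-q_t+q_t\exp\Big(\frac{u_t^\top g_t}{\sigma_t}-\frac{u_t^\top u_t}{2\sigma_t^2}\Big)\right].$$
For a fixed transcript, this is an entire function of $U\in\mathbb C^{pT}$. Write $\Phi(U)=\sum_\gamma c_\gamma U^\gamma$, and let $\Phi_k$ be its homogeneous part of degree $k$.

*High degrees.* Fix $(S,\omega)$ and a complex number $\lambda$ with $|\lambda|=2$. The quantities $u_t,q_t,\sigma_t$ are determined by the past. Given the past, the variable
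$$X_t=\exp\Big(\frac{\lambda u_t^\top g_t}{\sigma_t}-\frac{\lambda^2\|u_t\|^2}{2\sigma_t^2}\Big)$$
has mean $1$ and absolute second moment $\exp(|\lambda|^2\|u_t\|^2/\sigma_t^2)$. Hence
$$\mathbb E\big[\,|1+q_t(X_t-1)|^2\mid\text{past}\,\big]\le\kappa_t:=1+q_t^2\big(e^{4/\sigma_t^2}-1\big).$$
The partial products of $|1+q_t(X_t-1)|^2/\kappa_t$ therefore form a supermartingale. Since $\prod_t\kappa_t\le e^B$ by (1), we get $\mathbb E|\Phi(\lambda U)|^2\le e^B$.

Average over the circle $|\lambda|=2$ and use $\Phi(\lambda U)=\sum_k\lambda^k\Phi_k(U)$. Parseval's identity gives $\sum_k4^k\,\mathbb E|\Phi_k(U)|^2\le e^B$. Thus, for every $(S,\omega)$,
$$\mathbb E\Big|\sum_{k>D}\Phi_k(U)\Big|\le\sum_{k>D}2^{-k}e^{B/2}\le2^{B-D}. \tag{4}$$

*Low degrees.* In the formula for $\Phi$, replace each coefficient inside the exponentials by its absolute value, and set every variable to $1/n$. Since $n\sigma_t\ge pT$, this gives
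$$\sum_\gamma|c_\gamma|n^{-|\gamma|}\le\prod_t\exp\Big(\frac{\|g_t\|_1}{n\sigma_t}+\frac{p}{2n^2\sigma_t^2}\Big)\le\exp\Big(\frac1{pT}\sum_t\|g_t\|_1+\frac12\Big).$$
A standard normal $Z$ satisfies $\mathbb Ee^{|Z|}\le2e^{1/2}$. By Jensen's inequality,
$$\mathbb E\sum_{|\gamma|\le D}|c_\gamma|\le2e\,n^D\le6n^D. \tag{5}$$

*Putting together.* The total variation distance equals
$$\tfrac12\,\mathbb E\,\big|\mathbb E_{S\sim\mathcal P,\omega}\Phi(U)-\mathbb E_{S\sim\mathcal Q,\omega}\Phi(U)\big|.$$
On every transcript, the moments of degree at most $D$ differ by at most $\tau$. By (4), (5) and (2), the distance is at most $3n^D\tau+2^{B-D}\le\delta/n$. Removing the conditioning cannot increase this bound. $\square$

Let $\Pi_{\mathcal P}$ denote the law of the transcript when all clients are drawn from $\mathcal P$.

**Lemma 3 (All clients).** *For all $\mathcal P$ and $\mathcal Q$,*
$$\mathrm{TV}(\Pi_{\mathcal P},\Pi_{\mathcal Q})\le\delta+\Pi_{\mathcal Q}(\text{the transcript separates }\mathcal P\text{ and }\mathcal Q).$$

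**Proof.** Define a stopped algorithm as follows. Before round $t$, it checks the moment queries formed from $u_1,\dots,u_t$. If one of them has a gap larger than $\tau$, then in this and all later rounds it uses zero messages, no participants and noise level $1$. The check depends only on $\mathcal P$, $\mathcal Q$ and the past transcript, so the proof of Lemma 2 applies to the stopped algorithm.

Replacing the $N\le n$ clients one at a time shows that the two stopped transcript laws are within distance $\delta$. Let $H$ be the set of non-separating transcripts of the original algorithm. On $H$, the stopped and original algorithms have the same law. For every event $E$,
$$\Pi_{\mathcal Q}(E)\le\Pi_{\mathcal Q}(E\cap H)+\Pi_{\mathcal Q}(H^c)\le\Pi_{\mathcal P}(E)+\delta+\Pi_{\mathcal Q}(H^c).\qquad\square$$

### Step 3: Finding a Synthetic Population

**Proof of Theorem 1.** Put $R=\lceil32m\nu/\tau^2\rceil+1$ and $J=\lceil\delta^{-1}\log(R/\delta)\rceil$. Start with $\mathcal Q$ uniform on $\mathcal Z^m$, and repeat the following phase.

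Run the algorithm $J$ times independently on clients drawn from $\mathcal Q$. Submit all moment queries of these transcripts to the oracle, which Lemma 1 permits.

- If every answer is within $\tau/2$ of the corresponding expectation under $\mathcal Q$, output the transcript of one further independent run and stop.
- Otherwise, choose a violating query $\varphi$, signed so that its answer exceeds $\mathbb E_{\mathcal Q}\varphi$. Replace $\mathcal Q$ by $\mathcal Q'\propto e^{\tau\varphi/4}\mathcal Q$.

In the second case, $\mathbb E_{\mathcal P}\varphi-\mathbb E_{\mathcal Q}\varphi>\tau/4$. Hoeffding's lemma gives
$$\mathrm{KL}(\mathcal P\|\mathcal Q')-\mathrm{KL}(\mathcal P\|\mathcal Q)=\log\mathbb E_{\mathcal Q}e^{\tau\varphi/4}-\frac\tau4\,\mathbb E_{\mathcal P}\varphi\le-\frac{\tau^2}{32}.$$
The initial divergence is at most $m\nu$. So there are at most $R$ phases and $RJn^D$ queries.

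A separating transcript always causes an update, because one of its answers is more than $3\tau/4$ from the expectation under $\mathcal Q$. If separation has probability greater than $\delta$ under the current $\mathcal Q$, the phase therefore ends the procedure with probability at most $(1-\delta)^J\le\delta/R$.

With probability at least $1-\delta$, the final $\mathcal Q$ thus has separation probability at most $\delta$. For such a $\mathcal Q$, Lemma 3 bounds the distance by $2\delta$. The total distance is at most $3\delta$. $\square$

**Proof of Corollary 2, first claim.** Here $r=1$. In a $(1,D)$-product, merge the factors that depend on the same example. Under $P^m$, its expectation is a product of at most $D$ ordinary statistical queries. Answers with tolerance $\tau/(8D)$, truncated to $[-1,1]$, determine it within $\tau/8$.

For a convex combination, sample $O(\tau^{-2}\log(RJn^D/\delta))$ products and average their estimates. By Hoeffding's inequality and a union bound, all queries of Theorem 1 are answered within $\tau/4$, except with probability $\delta$. $\square$

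## C. From Product Queries to Local Steps

**Proof of Theorem 2.** Write $w=(c,v_1,\dots,v_{K-1},a)$, with a clock $c\in\mathbb R$, registers $v_j\in\mathbb R^\nu$ and an output $a\in\mathbb R^k$. We use three auxiliary functions.

- Let $\beta:\mathbb R\to[0,1]$ be a fixed smooth function that equals $1$ near $0$ and vanishes outside $(-1/2,1/2)$.
- Let $\vartheta\ge0$ satisfy $\vartheta'=-1$ on $(-\infty,K]$, $|\vartheta'|\le1$ and $|\vartheta''|\le\alpha$.
- Let $\bar h$ be the multilinear extension of $h$ to $[-1,1]^{K\nu}$. Its coordinates, and their first and second partial derivatives, are bounded by $1$ in absolute value.

With the sine applied coordinatewise, define
$$\begin{aligned}\ell(w;z)={}&1+\vartheta(c)-\alpha\sum_{j=1}^{K-1}\beta(c-j+1)\langle\sin v_j,z\rangle\\&-\alpha^3\beta(c-K+1)\Big\langle\sin a,\ \bar h\Big(\sin\frac{\pi v_1}{2\alpha},\dots,\sin\frac{\pi v_{K-1}}{2\alpha},z\Big)\Big\rangle .\end{aligned}$$

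The translates of $\beta$ have disjoint supports. For $\alpha\le1$, the last two terms and all their first and second partial derivatives are therefore $O(\alpha p)$. It follows that $\|\nabla\ell\|\le1+O(\alpha p^{3/2})$ and $\|\nabla^2\ell\|=O(\alpha p^2)$. Take $\alpha=1/(C_0Kp^2)$ for a large absolute constant $C_0$. Then the loss is nonnegative, $2$-Lipschitz and $1/(8K)$-smooth.

Now run SGD from zero with unit learning rate. Since $\beta'$ vanishes at the integers, $c=j-1$ before step $j$. For $j<K$, step $j$ changes only the clock and $v_j$, and it sets $v_j=\alpha z_j$. At step $K$, the gradient in the registers vanishes because $\sin a=0$. Also, $\sin(\pi v_j/(2\alpha))=z_j$. The last step thus sets $a=\alpha^3h(z_1,\dots,z_K)$. $\square$

**Proof of Corollary 1.** Assume statement 1. In (2), $D$ is polylogarithmic and $n^D$ is quasi-polynomial. Theorem 1 reproduces the transcript, and hence the list $f_1,\dots,f_T$.

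Assume statement 2, with $Q$ queries of degree $D$ and tolerance $\tau$. To estimate a query $\varphi$, the server samples a product $\prod_ah_a$ from the convex combination. It then runs $D$ rounds with a single new client, at noise level $\sigma=2\sqrt D$. This client spends budget $1$.

In round $a$, the server broadcasts the zero model and the loss of Theorem 2 for $h_a$. It prescribes the indices on which $h_a$ depends, padded to length $K$ if necessary. After rescaling, the last coordinate of the aggregate is $h_a(S)$ plus independent Gaussian noise with standard deviation $\sigma'=2K\sigma/\alpha^3$.

The product of the $D$ observations has mean $\mathbb E_{\mathcal P}\varphi$ and second moment at most $(1+\sigma'^2)^D$. Average it over $\lceil Q(1+\sigma'^2)^D/(\delta\tau^2)\rceil$ independent repetitions. By Chebyshev's inequality, all $Q$ answers are within $\tau$ with probability at least $1-\delta$. The size is quasi-polynomial. Finally, the server outputs the listed classifiers in rounds without participants. $\square$

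## D. Case Study: Separating $K$ from $K+1$ Local Steps

### The Construction

Put $C=d(d+1)^{K+1}$ and $M=2^{2K+1}(C+d+2)$. A problem is indexed by $\theta=(s,A_0,\dots,A_K)$. Here $s\in\mathbb F_2^d$, and each $A_j$ is a matrix over $\mathbb F_2$ with rows indexed by $(k,l)\in[d]\times[M]$ and columns indexed by $\{0,\dots,d\}$.

Call $\theta$ *valid* if, for all $k\in[d]$ and all $i_0,\dots,i_K\in\{0,\dots,d\}$,
$$\sum_{l=1}^M\prod_{j=0}^K(A_j)_{(k,l),i_j}=s_k\,\mathbf 1\{i_0=\dots=i_K=0\}. \tag{6}$$
These are $C$ equations over $\mathbb F_2$.

The distribution $P_\theta$ draws a type $j\in\{0,\dots,K\}$ and a vector $x\in\mathbb F_2^d$, independently and uniformly. The input is $(j,x,v)$, with tag $v=A_j\binom1x$, and the label is $y=(-1)^{\langle s,x\rangle}$. Our family consists of the $P_\theta$ with $\theta$ valid. Its Bayes risk is zero, and $\nu=\mathrm{poly}(d)$ for fixed $K$.

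If $v_0,\dots,v_K$ are tags of types $0,\dots,K$, then multilinearity and (6) give
$$\sum_{l=1}^M\prod_{j=0}^K(v_j)_{(k,l)}=s_k\qquad\text{for every }k\in[d]. \tag{7}$$

Let $\pi$ be the uniform law on valid $\theta$. The proof of Lemma 4 shows that valid $\theta$ exist. Let $P_0$ be the law under which $j,x,v,y$ are independent and uniform. We write $\mathbb E_\theta$ and $\mathbb E_0$ for expectations over independent examples from $P_\theta$ and $P_0$.

### Auxiliary Lemmas

We use the following standard consequence of $K+1$ applications of Cauchy–Schwarz (the argument of Babai, Nisan, and Szegedy 1992). Let $A_0,\dots,A_K$ be independent, and let $A_j^0,A_j^1$ be independent copies of $A_j$. Suppose that each $\psi_j$ takes values in $[-1,1]$ and does not depend on $A_j$. Then every bounded real $f$ satisfies
$$\Big|\mathbb E\Big[f(A)\prod_{j=0}^K\psi_j(A)\Big]\Big|^{2^{K+1}}\le\mathbb E\prod_{\epsilon\in\{0,1\}^{K+1}}f(A_0^{\epsilon_0},\dots,A_K^{\epsilon_K}). \tag{8}$$
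If the $A_j$ are uniform and $f=(-1)^\Lambda$ with $\Lambda$ multilinear over $\mathbb F_2$, the right side equals $\mathbb E(-1)^{\Lambda(A)}$.

**Lemma 4.** *Let $\psi$ be a product of $[-1,1]$-valued factors, each depending on at most $K$ examples. Suppose that at most $d/2$ examples occur in total. Then*
$$\big|\mathbb E_{\theta\sim\pi}\mathbb E_\theta\psi-\mathbb E_0\psi\big|\le2\cdot2^{-d/2}.$$

**Proof.** The distribution $P_\theta$ is defined for invalid $\theta$ as well. We first compare $\pi$ with the uniform law on all $\theta$.

*Removing the constraints.* Expand the indicator of (6) as
$$2^C\,\mathbf 1\{\theta\text{ valid}\}=\sum_{\lambda\in\mathbb F_2^C}\chi_\lambda(\theta),$$
where $\chi_\lambda$ is the character of the corresponding linear combination of the equations. For fixed $s$, we have $\chi_\lambda=\pm(-1)^{\Lambda(A)}$. Here $\Lambda$ is a sum, over $(k,l)$, of a multilinear form $\Lambda_k$ applied to row $(k,l)$ of each matrix.

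The bias $\mathbb E(-1)^{\Lambda_k}$ is the probability that fixing the first $K$ arguments at random leaves the zero linear form. If $\Lambda_k\ne0$, each fixing leaves a nonzero form with probability at least $1/2$, so the bias is at most $1-2^{-K}$. When $\lambda\ne0$, some $\Lambda_k$ is nonzero. Since the rows are independent,
$$0\le\mathbb E(-1)^{\Lambda}\le(1-2^{-K})^M .$$

Fix $s$ and the pairs $(j,x)$ of all examples. A factor of $\psi$ then depends on at most $K$ of the $K+1$ matrices. Group the factors according to a matrix that they omit. By (8), for $\lambda\ne0$,
$$\big|\mathbb E_{\theta\text{ uniform}}[\chi_\lambda(\theta)\,\mathbb E_\theta\psi]\big|\le\exp\big(-M/2^{2K+1}\big)\le2^{-C-d-2}.$$
The same bound holds for $\psi=1$. Summing over $\lambda$ shows that valid $\theta$ exist and that
$$\mathbb E_{\theta\sim\pi}\mathbb E_\theta\psi=\frac{\mathbb E_{\theta\text{ uniform}}\mathbb E_\theta\psi+e_1}{1+e_2},\qquad|e_1|,|e_2|\le2^{-d-2}.$$
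The two averages over $\theta$ therefore differ by at most $2^{-d}$.

*The unconstrained law.* The at most $d/2$ vectors $x$ are linearly independent, except with probability at most $2^{-d/2}$. When they are independent and $\theta$ is uniform, all tags and labels are independent and uniform, exactly as under $P_0$. So the two laws of the examples are within total variation distance $2^{-d/2}-2^{-d}$, by the union bound $\sum_{i<\lfloor d/2\rfloor}2^{i-d}$ on linear dependence. As $|\psi|\le1$, this step costs at most $2(2^{-d/2}-2^{-d})$. Adding the first error proves the lemma. $\square$

**Lemma 5.** *If $D\le d/(4K)$, then every $(K,D)$-query $\varphi$ satisfies*
$$\mathbb E_{\theta\sim\pi}\big(\mathbb E_\theta\varphi-\mathbb E_0\varphi\big)^2\le6\cdot2^{-d/2}.$$

**Proof.** By convexity, we may assume that $\varphi$ is a product. Then $(\mathbb E_\theta\varphi)^2$ is the expectation of two copies of $\varphi$ on disjoint sets of examples. Together they involve at most $2KD\le d/2$ examples. Expand the square, and apply Lemma 4 to this product and to $\varphi$. $\square$

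### Excess Risk Analysis

**Proof of Theorem 3(a).** Take $\delta=1/20$ in (2). Since $n\ge2$, we have $D\le8(B+\log_2n)$. Condition (3) then gives
$$d\ge160,\qquad D\le\frac d{4K},\qquad n^{3D+2}\le n^{5D}\le2^{d/4}.$$

Run the algorithm on clients drawn from $P_0^m$, and draw $\theta\sim\pi$ independently. The transcript determines at most $n^D$ moment queries. By Lemmas 1 and 5 and Chebyshev's inequality, it separates $P_\theta^m$ and $P_0^m$ with probability at most
$$n^D\cdot6\cdot2^{-d/2}\tau^{-2}=86400\,n^{3D+2}\,2^{-d/2}.$$

The error indicator of a fixed classifier is a function of one example, and its mean under $P_0$ is $1/2$. By Lemma 5, the probability that one of the $T\le n$ classifiers has error below $0.49$ under $P_\theta$ is at most $60000\,n\,2^{-d/2}$.

These two probabilities sum to at most $2\cdot10^5\cdot2^{-d/4}<1/20$. Apply Lemma 3 for each $\theta$ and average over $\pi$. When the clients are drawn from $P_\theta^m$, the average probability that $\mathcal E_{\min}<0.49$ is at most $\delta+1/20=0.1$. Some valid $\theta$ therefore satisfies the claim. $\square$

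**Proof of Corollary 2, second claim.** Delete the types and tags, and draw $s$ uniformly. The second half of the proof of Lemma 4 gives its conclusion directly. Lemma 5 and the preceding proof then apply with $K=1$. $\square$

**Proof of Theorem 3(b).** Define $h(z_0,\dots,z_K)\in[-1,1]^d$ as follows. If the types are $0,\dots,K$ in this order, its $k$-th coordinate is $-1$ raised to the left side of (7). Otherwise $h=0$. This function does not depend on $\theta$.

Use the loss of Theorem 2 for $h$, with $K+1$ steps. Start from zero, let every client pass over its first $K+1$ examples, and set $\sigma=2/\sqrt B$. One round has budget $B$.

Let $\hat\rho$ be the fraction of clients whose types are in the required order. Its mean is $\rho=(K+1)^{-(K+1)}$. By (7), the output coordinates after plain averaging are
$$a_k=\alpha^3\hat\rho\,(-1)^{s_k}-\frac{2(K+1)\sigma}{N}\,g_k,\qquad g_k\sim\mathcal N(0,1).$$
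Take $N=\lceil C_K\,\alpha^{-3}\sqrt{\log(2d)/B}\,\rceil$, with $C_K$ large enough. With probability at least $0.9$, we have $\hat\rho\ge\rho/2$, and all $d$ noise terms are smaller than $\alpha^3\rho/2$ in absolute value. The signs of $a$ then determine $s$. The classifier that evaluates the parity read from these signs has zero error. $\square$

**Proof of Theorem 3(c).** Choose unit vectors $\zeta(x)\in\mathbb R^{O(d)}$, indexed by $x\in\mathbb F_2^d$, with $|\langle\zeta(x),\zeta(x')\rangle|\le1/2$ for $x\ne x'$. Normalized random sign vectors have this property with positive probability.

Divide the model into blocks indexed by strings of $\lceil3\log_2d\rceil$ bits, and let $\iota(x)$ be the prefix of $x$ of that length. Use the loss $y\langle w_{\iota(x)},\zeta(x)\rangle$, for which $G=1$. Run one round with $N=2d$ clients, one example per client, and $\sigma^2=1/(16d)$. The budget is $64d$, and the size is polynomial.

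Except with probability $2/d$, the clients write to distinct blocks. Each block then contains Gaussian noise plus one of the points $0$ and $\pm\zeta(x)$. These points are at distance at least $1$ from each other. Nearest-point decoding fails on a given block with probability at most
$$2^{d+1}e^{-1/(8\sigma^2)}=2^{d+1}e^{-2d}.$$
A union bound over the $O(d^3)$ blocks shows that the server recovers all $2d$ pairs $(x,y)$ with probability $1-o(1)$. Their inputs span $\mathbb F_2^d$, except with probability at most $2^{-d}$. Gaussian elimination then returns $s$. $\square$
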